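# LOWER BOUNDS FOR MESSERLI'S TWO-GRADIENT ALGORITHM AND ITS SLIDING-WINDOW EXTENSIONS ON QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Messerli's algorithm $A_1$ searches along the shortest vector in the affine hull of the last two gradients. Using the last $m$ gradients gives a family of algorithms between steepest descent and conjugate gradients. This family is studied on positive definite quadratics, with exact line searches and the standard start. For fixed $m$ and no sequence breaking (restarting), the worst-case number of steps needed to reduce the function by a fixed factor $\tau$ is shown to be asymptotic to $(\kappa/4)\log(1/\tau)$ as the condition number $\kappa$ tends to infinity. This is the count for steepest descent, constant included. The same algorithm, restarted every $m$ steps, needs asymptotically at most $1/m$ as many. The examples have $2m+1$ variables. For $A_1$ with adaptive breaking, the count is of order $\kappa$ for every value of the design parameter $\beta$, and the constant is again $1/4$ when $\beta\le 1/4$ or $\beta>1/2$.

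## I. INTRODUCTION

An algorithm which stores several gradients, and keeps its recent directions conjugate, might be expected to gain some of the speed of conjugate gradients. Messerli [1] asked how much such hybrids can gain, and proposed three. The first, $A_1(\beta)$, projects the gradient orthogonally to the last gradient difference. It reverts to steepest descent when the projection is too short. On two of his three test functions, a periodically restarted version behaved like a somewhat faster steepest descent [1, Remark 6]. No rate of convergence was given.

The natural remedy is to store more gradients. If all differences are kept, one obtains the projection method [2] which also appears in Messerli's tables. On quadratics that method is the conjugate gradient method, as is Wolfe's related least-norm method [3]. We show that, without sequence breaking, no fixed window length improves the leading term of the worst case of steepest descent.

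The closest earlier results are of three kinds. First, Crowder and Wolfe [4] and Powell [5] showed that conjugate gradients may converge only linearly on a quadratic, but they need a nonstandard first direction. Second, Kuruzov, Dorofeev and Gasnikov [6] proved a lower bound of order $(\kappa/m)\log(1/\tau)$ for exact subspace methods with a window of length $m$. Their class includes conjugate gradients, their hard functions are not globally quadratic, and their bound leaves room for a gain proportional to $m$. Third, Anderson acceleration [7] forms the same least-norm combination as our algorithms, but takes a prescribed step from an averaged point. For it there are upper bounds on symmetric problems [8], nonsymmetric examples without acceleration [9], and experiments favoring windows over restarts [10]. We make no claim about that iteration.

The bound proved here uses a single quadratic in fixed dimension and the standard start. Its constant is sharp and does not depend on $m$. The difficulty is that the first $m$ steps are true conjugate gradient steps, so the algorithm has to be led into slow behavior by the spectrum alone.

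## II. ALGORITHMS: DESCRIPTIONS AND THEORY

Let $f(x)=\frac12\langle x,Qx\rangle$, with $Q$ symmetric positive definite, and write $g_i=Qx_i$. All arithmetic is exact.

**Algorithm $A_1(\beta,m)$** Let $m\ge2$ and $\beta\in[0,1]$. Given $x_0$, repeat the following while $g_i\ne0$.

(i) The *window* consists of the last $m$ gradients, ending with $g_i$, or all of them if there are fewer. Gradients from before the latest break are omitted. Let $r_i$ be the point of least norm in the affine hull of the window.

(ii) If $\|r_i\|^2<\beta\|g_i\|^2$, a *break* occurs at $i$, and $r_i$ is replaced by $g_i$.

(iii) Let $x_{i+1}=x_i-\lambda_ir_i$ minimize $f$ along $-r_i$.

For $m=2$ and $\beta>0$ this is the algorithm $A_1(\beta)$ of [1]. For $\beta=0$ there are no breaks.

**Proposition 1** In a run without breaks, $r_i\neq 0$ whenever $g_i\ne0$, and

$$(1)\qquad g_{i+1}=g_i-\lambda_iQr_i,\qquad \lambda_i=\|r_i\|^2/\langle r_i,Qr_i\rangle,$$

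$$(2)\qquad \langle r_i,Qr_j\rangle=0\quad\text{for }0<i-j<m,$$

$$(3)\qquad \langle g_i,r_j\rangle=0\quad\text{for }0<i-j\le m,$$

$$(4)\qquad \langle r_i,r_{i-m}\rangle=0\quad\text{for } i\ge m.$$

Proof: We use induction on $i$. The vector $r_i$ is orthogonal to the differences $g_{j+1}-g_j=-\lambda_jQr_j$ in the window. This gives (2) and $\langle r_i,g_i\rangle=\|r_i\|^2$. The line search gives $\langle g_{j+1},r_j\rangle=0$, and (3) follows from (2). Since $r_i$ is a combination of $g_{i-m+1},\dots,g_i$, (3) implies (4).

Finally, $r_i=g_i+Qd$, where $d$ is a combination of the $r_j$ with $i-m<j<i$. By (3),

$$(5)\qquad \langle r_i,Q^{-1}r_i\rangle=2f(x_i)+\langle d,Qd\rangle\ge 2f(x_i).$$

Thus $r_i\ne0$, and (1) follows.

**Proposition 2** If $Q$ has condition number at most $\kappa$, every step of $A_1(\beta,m)$ satisfies

$$f(x_{i+1})\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2f(x_i)\le e^{-4/\kappa}f(x_i).$$

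Proof: A break starts a new run, so (1) and (5) always hold. The decrease in $f$ is $\|r_i\|^4/(2\langle r_i,Qr_i\rangle)$. Apply (5) and the Kantorovich inequality [11], which states that $\|r\|^4\ge4\kappa(\kappa+1)^{-2}\langle r,Qr\rangle\langle r,Q^{-1}r\rangle$.

The main result is that the exponent cannot be improved.

**Theorem 1** Let $m\ge2$ and $\gamma\in(0,1)$. There are positive constants $\beta_0,c,\kappa_0$, depending on $m$ and $\gamma$, with the following property. For every $\kappa\ge\kappa_0$ there are a matrix $Q$ of order $2m+1$ with condition number $\kappa$, and a point $x_0\neq0$, such that $A_1(\beta,m)$ satisfies

$$(6)\qquad f(x_i)\ge(1-\gamma)\,e^{-(4+\gamma)i/\kappa}f(x_0)\qquad\text{for }0\le i\le c\kappa^2$$

for all $\beta\in[0,\beta_0]$. For $m=2$ one may take $\beta_0=1/4$.

Let $I_{\beta,m}(\kappa,\tau)$ be the largest number of steps needed to reach $f(x_i)\le\tau f(x_0)$, over all dimensions, all $x_0$, and all $Q$ of condition number at most $\kappa$.

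**Theorem 2** Fix $m\ge 2$ and $\tau\in(0,1)$. Then

$$\lim_{\kappa\to\infty}\frac{I_{\beta,m}(\kappa,\tau)}{\kappa\log(1/\tau)}=\frac14$$

in each of the cases (a) $\beta=0$; (b) $m=2$ and $\beta\le1/4$; (c) $\beta>1/2$. For $1/4<\beta\le1/2$, the lower and upper limits lie in $[1/9,1/4]$.

**Remark 1** Suppose that $\beta=0$ but a break is forced every $m$ steps. By (2) and (3), each cycle consists of $m$ conjugate gradient steps. It therefore multiplies $f$ by at most $C_m(\frac{\kappa+1}{\kappa-1})^{-2}=\exp(-(4m^2+o(1))/\kappa)$, where $C_m$ is the Chebyshev polynomial [11]. Hence $(1+o(1))\frac{\kappa}{4m}\log(1/\tau)$ steps suffice. In the worst case, sliding the window is asymptotically at least $m$ times slower than discarding it.

We prove theorem (1) by describing a slow orbit, showing how to reach it, and showing that the algorithm stays near it. The value $\beta_0=1/4$ and theorem (2) are treated in Section III.

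**A slow orbit** Let $E=R^{m+1}$. We write $z=(z',z'')\in E\oplus R^m$, and call $z'$ the slow part and $z''$ the fast part.

Without breaks, the future gradients depend only on $Q$ and the *state*. The state consists of $g_i$ and the ordered list of consecutive differences in the window, each up to a nonzero factor. The recursion (1) can be run from any state, even for semidefinite $Q$, as long as $\langle r_i,Qr_i\rangle>0$. Call a step *regular* if this holds and the differences are linearly independent. A regular step depends continuously on $Q$ and the state.

Take $Q=0\oplus I$, a unit vector $\sigma\in E$, and an orthonormal basis $v_1,\dots,v_m$ of $R^m$. Suppose that $g=(\sigma,\sum\pm v_l)$ and that the differences are $(0,v_2),\dots,(0,v_m)$. Then $r=(\sigma,\pm v_1)$ and $\lambda=2$, and the step reverses the sign of $v_1$ in $g$. The next step does the same for $v_2$, and so on cyclically. We call this the *cube orbit*. It extends the familiar zigzag of steepest descent [12]. A different cyclic orbit, made of orthogonal gradients, is used in [6].

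The first lemma gives a way into the cube orbit.

**Lemma 1** There are $y_1,\dots,y_{m-1}>0$ with the following property. Put

$$h=(y_1,\dots,y_{m-1},1),\qquad D=(y_1+y_1^{-1},\dots,y_{m-1}+y_{m-1}^{-1},0).$$

Let $Q=0\oplus I$. Start from $g=(\sigma,h)$, $\|\sigma\|=1$, with differences $(0,e_2),\dots,(0,e_{m-1}),(0,D)$. Then every step is regular, with $r'=\sigma$ and $\|r''\|=1$.

Proof: For $l\le m-1$, let $F_l$ be the subspace of $\mathrm{span}(e_1,\dots,e_l)$ orthogonal to $D$. Choose an orthonormal basis with $v_1=e_m$, $v_m=D/\|D\|$, and $F_l=\mathrm{span}(v_2,\dots,v_l)$.

Suppose that $\langle h,v_l\rangle=\pm1$ for all $l$. By induction, the differences at the $l$-th step, $l<m$, are $e_{l+1},\dots,e_{m-1},D,v_1,\dots,v_{l-1}$. They span $v_l^\perp$, so the step has $r=(\sigma,\pm v_l)$ and reverses the sign of $v_l$. After $m-1$ steps we are on the cube orbit.

It remains to choose the $y_l$. Put $A_l=\sum_{j\le l}y_j^2$ and $B_l=\sum_{j\le l}y_j^{-2}$. The projection of $h$ on $F_l$ has squared norm

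$$A_l-\frac{(A_l+l)^2}{A_l+B_l+2l}=\frac{A_lB_l-l^2}{A_l+B_l+2l}.$$

We need this to equal $l-1$ for each $l\le m-1$, and we need $A_{m-1}=m-1$. In terms of $U_l=A_l-l+1$ and $V_l=B_l-l+1$, these conditions are

$$U_lV_l=(2l-1)^2,\qquad U_{m-1}=1.$$

Start with $U_{m-1}=1$, $V_{m-1}=(2m-3)^2$ and work backward. As $z$ goes from $1$ to $U_{l+1}+1$, the product $(U_{l+1}+1-z)(V_{l+1}+1-1/z)$ goes from $(2l+1)^2$ to $0$. Choose $z$ at which it equals $(2l-1)^2$. Set $y_{l+1}=\sqrt z$, and let $U_l,V_l$ be the two factors, which are positive. Finally $U_1V_1=1$, and we set $y_1=\sqrt{U_1}$.

**The first $m^2$ steps** Let $S$ be positive semidefinite on $E$. Let $\sigma_0,\dots,\sigma_m$ be a steepest descent sequence for $S$, that is,

$$(7)\qquad \sigma_{k+1}=\sigma_k-\nu_kS\sigma_k,\qquad \nu_k=N_k/\langle\sigma_k,S\sigma_k\rangle,\qquad N_k=\|\sigma_k\|^2,$$

with $\langle\sigma_k,S\sigma_k\rangle>0$ for $k<m$. Consecutive terms are orthogonal.

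Let $a_1>\dots>a_{m-1}>0$ be such that the matrix $\Gamma_{jl}=a_{\max(j,l)}/a_{\min(j,l)}$ is positive definite. Put $T=\Gamma^{-1}$ and $u_l=\Gamma^{1/2}e_l$. (This prescribes a sequence of residual norms, in the spirit of [13].) Then $\|u_l\|=1$ and $\langle u_j,Tu_l\rangle=\delta_{jl}$. We call $\langle z,u_l\rangle$ the $l$-th *coordinate* of $z\in R^{m-1}$. Adding a multiple of $Tu_l$ changes only that coordinate.

Let $S_\varepsilon$ be positive definite matrices tending to $S$ as $\varepsilon\to0$, and let $q>0$. On $E\oplus R^{m-1}\oplus R$ take

$$(8)\qquad Q=\varepsilon S_\varepsilon\oplus T\oplus q,\qquad g_0=(\sigma_0,\ a_1u_1,\ \pi_0\varepsilon^m).$$

For each $l$ define numbers $X_k,Y_k$ by $X_0=-N_0/a_l$, $Y_1=0$, and, for $1\le k<m$,

$$(9)\qquad\begin{cases}d_k=X_{k-1}N_k+Y_kN_{k-1},\\[2pt] X_k=-N_k\,(N_{k-1}+X_{k-1}^2-X_{k-1}Y_k)/d_k,\\[2pt] Y_{k+1}=-\langle\sigma_{k-1},\sigma_{k+1}\rangle\,(N_k+Y_k^2-X_{k-1}Y_k)/d_k.\end{cases}$$

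Let $\mathbf X_k,\mathbf Y_k\in R^{m-1}$ be the vectors with these coordinates.

**Lemma 2** Suppose that $d_k\ne0$ for all $k$ and $l$, and let $\eta\in R$. For all but finitely many $q$ there is a $\pi_0$, independent of the family $S_\varepsilon$, for which the run of $A_1(0,m)$ on (8) behaves as follows when $\varepsilon\to0$. The vectors $g_0,\dots,g_{m^2}$ converge, and $r_0,\dots,r_{m^2-1}$ have nonzero limits. The corresponding $\lambda_i$ are $O(1/\varepsilon)$. For $0\le k<m$:

(i) $g_{km+l}-g_{km+l-1}$ tends to a nonzero multiple of $(0,Tu_l,0)$, for $1\le l<m$;

(ii) $g_{km+m-1}\to(\sigma_k,\mathbf X_k,0)$;

(iii) $g_{km+m}\to(\sigma_{k+1},\mathbf Y_{k+1},0)$, except that the last entry is $\eta$ when $k=m-1$.

Proof: Cycle $k$ consists of the *short* steps $i=km+l-1$, $1\le l<m$, and the *long* step $i=km+m-1$. We argue by induction on $i$. The hypothesis includes the statement that, in cycle $k$, the last entries of $g_i$ and $r_i$ converge after division by $\varepsilon^{m-k}$.

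At each step the limiting differences will be independent. Hence the coefficients of $r_i$, as an affine combination of the window, converge.

*Short steps of cycle 0.* The limiting differences are $Tu_1,\dots,Tu_{l-1}$. The limiting gradient still has coordinates $a_j$ for $j\ge l$. The vector $a_lu_l$ has these same coordinates and is orthogonal to the differences. Hence $r_i\to(\sigma_0,a_lu_l,0)$.

*Short steps of cycle $k\ge1$.* The limiting affine hull is the sum of $\mathrm{span}\{Tu_j:j\ne l\}$ and the line through the limits of $g_{km-1}$ and $g_{km}$. The differences are independent because $\sigma_k\ne\sigma_{k-1}$. Projecting out the span leaves the line through $(\sigma_{k-1},X_{k-1}u_l,0)$ and $(\sigma_k,Y_ku_l,0)$. With $\Delta=N_{k-1}+N_k+(X_{k-1}-Y_k)^2$, its least-norm point gives

$$(10)\qquad r_i\to\Big(\alpha\sigma_{k-1}+(1-\alpha)\sigma_k,\ \frac{d_k}{\Delta}u_l,\ 0\Big),\qquad\alpha=\frac{N_k+Y_k^2-X_{k-1}Y_k}{\Delta}.$$

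In both cases the limiting step is regular for $0\oplus T\oplus q$. Thus $\lambda_i$ has a finite positive limit, and (i) holds. The relation $\langle g_{i+1},r_i\rangle=0$ shows that the new $l$-th coordinate is $X_k$. The remaining short steps do not change it, which proves (ii).

*The long step.* The limiting differences span $R^{m-1}$, so $r_i\to(\sigma_k,0,0)$. Let $z_j\in R^{m-1}$ be the middle part of $r_j$. For the short steps $j$ of this cycle, (2) gives

$$\langle z_i,Tz_j\rangle=-\varepsilon\langle r_i',S_\varepsilon r_j'\rangle+O(\varepsilon^2).$$

These $z_j$ tend to a basis, so $z_i/\varepsilon$ converges. Consequently $\langle r_i,Qr_i\rangle/\varepsilon\to\langle\sigma_k,S\sigma_k\rangle$ and $\varepsilon\lambda_i\to\nu_k$.

By (1), $g_{i+1}$ converges and its slow part tends to $\sigma_{k+1}$. Its last entry converges after division by $\varepsilon^{m-k-1}$. By (3), it is orthogonal to each short direction of the cycle. Inserting the limits of those directions shows that its $l$-th coordinate tends to $Y_{k+1}$.

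*The last entry.* Let $\pi_k$ be the rescaled limit of the last entry of $g_{km}$. On this scale, gradients of the preceding cycle contribute zero. The limiting affine coefficients and short step lengths do not depend on $q$ or $\pi_0$. By (1), the rescaled last entry of each gradient of cycle $k$ therefore tends to $\pi_k$ times a polynomial in $q$ with constant term $1$.

The long direction is an affine combination of these gradients alone. Its rescaled last entry thus tends to $\pi_kP_k(q)$, where $P_k$ is a polynomial with $P_k(0)=1$. Hence

$$\pi_{k+1}=-\nu_k\,q\,P_k(q)\,\pi_k.$$

If $q$ is not a root of any $P_k$, we can choose $\pi_0$ so that $\pi_m=\eta$. This completes the proof.

The next lemma supplies the steepest descent sequences which we shall need. Let $w_*,w_0,\dots,w_{m-1}$ be an orthonormal basis of $E$.

**Lemma 3** Let $c_0,\dots,c_{m-2}>0$ and $0<\omega<1$. The sequence

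$$(11)\qquad c_0w_0,\ \dots,\ c_{m-2}w_{m-2},\ -\omega c_{m-2}w_{m-1},\ \omega^2c_{m-2}w_{m-2}$$

is a limit of sequences (7) for which $S$ has null space $Rw_*$ and $\langle\sigma_0,w_*\rangle\ne0$.

Proof: Let $J_j=1$ on $Rw_j$ for $j<m-2$, and let $J_{m-2}=\begin{pmatrix}1&\omega\\ \omega&1\end{pmatrix}$ on $\mathrm{span}(w_{m-2},w_{m-1})$. For large $t$ put

$$S=0\oplus J_0\oplus tJ_1\oplus\dots\oplus t^{m-2}J_{m-2},\qquad \sigma_0=t^{-1}w_*+\sum_{j=0}^{m-2}c_jt^{-j(j+1)/2}(-J_j)^{-j}w_j.$$

We claim that for $k\le j\le m-2$, block $j$ of $\sigma_k$ is

$$c_jt^{-(j-k)(j-k+1)/2}\big[(-J_j)^{k-j}w_j+O(1/t)\big],$$

and that the remaining blocks are $O(1/t)$.

Assume this for $k$. Block $j>k$ contributes $O(t^{k-(j-k)^2})$ to $\langle\sigma_k,S\sigma_k\rangle$, so $\nu_k=t^{-k}(1+O(1/t))$. If $k<m-2$, the step multiplies block $j>k$ by $-t^{j-k}(J_j+O(1/t))$. It multiplies block $k$ by $O(1/t)$, and the lower blocks by $1+O(1/t)$. This proves the claim.

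In each of the last two steps, the step length is $t^{2-m}(1+O(1/t))$, and the last block is multiplied by $I-J_{m-2}+O(1/t)$. This gives the last two terms of (11).

**Staying near the orbit** Put $\varphi_i=\|r_i''\|/\|r_i'\|$. On the cube orbit $\varphi_i=1$. The point of the next lemma is that, because of (4), small eigenvalues disturb $\varphi_i$ only to second order.

Consider $Q=\mu\oplus\varepsilon S_+\oplus H$, where $S_+$ is positive definite, $H$ is symmetric of order $m$, and $0<\mu\le\varepsilon^2$. Write the slow part of $z$ as $z'=(z^0,z^1)$, according to the first two blocks.

**Lemma 4** There is a $\delta_0(m)>0$ with the following property. Let $0<\delta\le\delta_0$ and $\|H-I\|\le\delta$, and fix $S_+$ and $C>0$. Suppose that a run of $A_1(0,m)$ has $g^0_{i_0}\neq0$ and $\|g_{i_0}^1\|\le C|g_{i_0}^0|$. Suppose also that, for $i_0\le i<i_0+2m$, it satisfies $|\log\varphi_i|\le\delta$ and

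$$(12)\qquad \|r_i^b-g_i^b\|\le\tfrac12\|g_i^b\|,\qquad b=0,1.$$

If $\varepsilon$ and $c'>0$ are small enough, depending only on $m,\delta,S_+,C$, then for $i_0+2m\le i\le i_0+c'/\mu^2$,

$$(13)\qquad \|r_i\|^2\ge\frac{\|g_i\|^2}{m+2},\qquad |g_{i+1}^0|\ge e^{-(2+9\delta)\mu}|g_i^0|.$$

Proof: We show by induction that (12) and $|\log\varphi_i|\le2\delta$ persist. Assume them for $i_0\le j<i$, where $i\ge i_0+m$. The implied constants below depend only on $m,S_+,C$.

Put $\mu_0=\mu$, $\mu_1=\varepsilon$, and

$$\rho_i=\big(\mu|g_i^0|+\varepsilon\|g_i^1\|\big)/\|g_i'\|\le2\varepsilon.$$

For $i_0\le j<i$ we have

$$(14)\qquad \tfrac12\le\lambda_j\le\frac{1+\varphi_j^{-2}}{1-\delta}\le2+8\delta.$$

Hence $g_{j+1}^b=g_j^b+O(\mu_b\|g_j^b\|)$.

*The slow parts.* Scale the run so that $\|g_i'\|=1$. For $i-m\le j<i$, the norms $\|r_j'\|$ and $\|r_j''\|$ lie between positive constants, and $(Qr_j)'=O(\rho_i)$. By (2), the $m$ unit vectors $r_j''/\|r_j''\|$ have mutual inner products of modulus at most $\delta+O(\varepsilon)$. By (3), their inner products with $g_i''$ have modulus at most $e^{2\delta}$. For small $\delta_0$ and $\varepsilon$ they form a nearly orthonormal basis of $R^m$, and

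$$(15)\qquad \|g_i\|^2\le(m+2)\|g_i'\|^2.$$

Now $r_i-g_i=\sum_{i-m<j<i}\alpha_jQr_j$ has norm at most $\|g_i\|$. Its fast part is $\sum\alpha_jHr_j''$, so $\alpha_j=O(1)$. Its slow part then gives

$$(16)\qquad r_i^b=g_i^b+O(\mu_b\|g_i^b\|).$$

In particular (12) holds at $i$. The same argument gives (16) at every index from $i_0+m$ to $i$.

*The ratio $\varphi_i$.* Let $i\ge i_0+2m$. By (16), both $r_i'$ and $r_{i-m}'$ equal $g_i'+O(\rho_i)$. The angle between them is $O(\rho_i)$, so (4) gives

$$(17)\qquad -\langle r_i'',r_{i-m}''\rangle=\langle r_i',r_{i-m}'\rangle=\|r_i'\|\,\|r_{i-m}'\|\,(1+O(\rho_i^2)).$$

With (15), this shows that $\|r_i''\|$ also lies between positive constants.

By (2), both $r_i''$ and $r_{i-m}''$ have inner product $O(\rho_i)$ with each $Hr_j''$, $i-m<j<i$. These are $m-1$ uniformly independent vectors of $R^m$. Hence $r_i''$ and $r_{i-m}''$ lie within $O(\rho_i)$ of one line through the origin. The left side of (17) is therefore $\|r_i''\|\|r_{i-m}''\|(1+O(\rho_i^2))$, and

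$$(18)\qquad \log\varphi_i=-\log\varphi_{i-m}+O(\rho_i^2).$$

*Summing the errors.* For $i_0+m\le j<i$, (1) and (16) give

$$(19)\qquad g_{j+1}^0=(1-\lambda_j\mu+O(\mu^2))g_j^0,\qquad g_{j+1}^1=(I-\lambda_j\varepsilon S_+)g_j^1+O(\varepsilon^2\|g_j^1\|).$$

Let $s$ be the least eigenvalue of $S_+$. Since $\mu\le\varepsilon^2$, each step multiplies $\|g_j^1\|/|g_j^0|$ by at most $1-s\varepsilon/4$. Also $\rho_j\le\mu+\varepsilon\|g_j^1\|/|g_j^0|$. Thus

$$\sum_{j=i_0}^{i}\rho_j^2=O\big(\varepsilon+(i-i_0)\mu^2\big)=O(\varepsilon+c').$$

By (18), $|\log\varphi_i|\le\delta+O(\varepsilon+c')\le2\delta$, which closes the induction.

Finally $\|r_i\|^2=(1+\varphi_i^2)\|r_i'\|^2\ge\|g_i'\|^2$ by (16). Hence (13) follows from (14), (15) and (19).

**Proof of theorem (1)** Fix $\delta\le\delta_0$ with $2(2+9\delta)(1+\delta)\le4+\gamma$. We choose the other parameters in order.

*Step 1: the target.* Take the state of lemma (1), with $\sigma=w_{m-2}$, together with the matrix $H=I$. By regularity this pair has an open neighborhood $\mathcal U$ on which $\|H-I\|<\delta$ and the next $3m$ steps for $0\oplus H$ are regular, with $|\log\varphi_i|<\delta$.

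*Step 2: the choice of $\omega$.* Evaluate (9) on the sequence (11), with $c_{m-2}=\omega^{-2}$. Then $Y_k=0$ for $k<m$, all $d_k$ are nonzero, and

$$X_k=-(X_{k-1}+N_{k-1}/X_{k-1}).$$

The numbers $\xi_k^l=|X_k|/c_k$ satisfy

$$(20)\qquad \xi_0^l=c_0/a_l,\qquad s_k\,\xi_k^l=\xi_{k-1}^l+1/\xi_{k-1}^l\quad(1\le k\le m-2),$$

where $s_k=c_k/c_{k-1}$. If $\xi_{m-2}^l=1/y_l$, then (9) gives

$$X_{m-1}=(-1)^m\omega^{-2}(y_l+y_l^{-1}),\qquad Y_m=(-1)^my_l.$$

The common sign is immaterial, since $z\to-z$ on $R^{m-1}$ commutes with $Q$, and we drop it.

Take $\eta=1$. The limiting state at index $m^2$ in lemma (2) has gradient $(w_{m-2},\mathbf Y_m,1)$. Its first differences are $Tu_2,\dots,Tu_{m-1}$. Its last difference, multiplied by $-\omega^2$, has coordinates $y_l+y_l^{-1}+O(\omega^2)$, and its other parts are $O(\omega)$.

Fix $\omega$ small. This state, with $H=T\oplus q$, then lies in $\mathcal U$ whenever $\Gamma$ is close enough to $I$ and $q$ is close enough to $1$.

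*Step 3: making $\Gamma$ close to $I$.* Let $M$ be large. We solve (20) backward from $\xi_{m-2}^l=1/y_l$. For $k=m-2,\dots,1$, choose $s_k$ large. For $\xi_{k-1}^l$ take the larger root of (20) if $l>k$, and the smaller root if $l\le k$. We can arrange that

$$\xi_{k-1}^{l+1}>M\xi_{k-1}^l\qquad\text{for }k\le l\le m-2.$$

Indeed, as $s_k\to\infty$, the ratio for $l=k$ tends to infinity. For $l>k$ it tends to $\xi_k^{l+1}/\xi_k^l$, which exceeds $M$ by the previous stage.

This determines the $c_k$ and the $a_l=c_0/\xi_0^l$, with $a_{l+1}<a_l/M$. Hence $\Gamma=I+O(1/M)$. For $m=2$ there is nothing to choose, and $\Gamma=1$.

*Step 4: the quadratic.* The formulas (9) are continuous where the $d_k$ are nonzero. By lemma (3), we may replace (11) by a true sequence (7), so close to it that the state remains in $\mathcal U$. Write $S=0\oplus S_+$. Both parts of $\sigma_m$ are nonzero, since its $w_*$ component is that of $\sigma_0$ and it is close to $w_{m-2}$.

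Fix a nonexceptional $q$ near $1$, and the corresponding $\pi_0$. In (8) take $S_\varepsilon=(\mu/\varepsilon)\oplus S_+$ with $0<\mu\le\varepsilon^2$. Then $Q=\mu\oplus\varepsilon S_+\oplus H$ has order $2m+1$.

As $\varepsilon\to0$, the first $m^2+3m$ steps converge, by lemma (2) and the choice of $\mathcal U$. The convergence is uniform in $\mu$, because lemma (2) allows any family $S_\varepsilon\to S$. In the limit $g_i'=\sigma_m$ for $i\ge m^2$, and hence $r_i'=\sigma_m$ for $i\ge m^2+m$. For small $\varepsilon$, lemma (4) therefore applies with $i_0=m^2+m$, and with $C$ independent of $\varepsilon$ and $\mu$.

The first $m^2+3m$ directions have nonzero limits. Together with (13), this gives a $\beta_0>0$ such that no break occurs for $\beta\le\beta_0$ and $i\le c'/\mu^2$.

*Step 5: the estimate.* Fix such an $\varepsilon$, with $\varepsilon\|S_+\|<1/2$, and put $\mu=\|H\|/\kappa$. For large $\kappa$ the condition number of $Q$ is $\kappa$. Let $\theta=g_0^0$, which is nonzero and independent of $\kappa$.

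For $i\le m^2+3m$ we have $g_i^0=\theta+O(\mu/\varepsilon)$, and afterward (13) applies. Moreover

$$f(x_i)\ge\frac{(g_i^0)^2}{2\mu},\qquad f(x_0)=\frac{\theta^2}{2\mu}+O(1/\varepsilon).$$

Thus, as $\kappa\to\infty$, uniformly for $i\le c'/\mu^2$,

$$f(x_i)/f(x_0)\ge(1-o(1))\,e^{-2(2+9\delta)\mu i}.$$

Since $\mu\le(1+\delta)/\kappa$, this proves (6) with $c=c'/4$.

## III. EXPLICIT EXAMPLES

We now complete the results on sequence breaking. All numbers in this section are exact.

**The value $\beta_0=1/4$ for $m=2$** In lemma (2) take

$$S=0\oplus\begin{pmatrix}1&11\sqrt3/12\\ 11\sqrt3/12&33/2\end{pmatrix},\qquad\sigma_0=\theta w_*+\tfrac{72}{11}w_0,\qquad a_1=\tfrac{108\sqrt2}{11},\qquad\eta=\tfrac1{\sqrt2}.$$

At $\theta=0$, (7) gives $\sigma_1=-6\sqrt3\,w_1$ and $\sigma_2=w_0$. Table 1 shows the limit of the run as first $\varepsilon\to0$, and then $\theta\to0$ and $q\to1$. The gradients up to $g_4$ come from lemma (2), and $g_5$ comes from (1) with $\lambda_4=11/4$.

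| $i$ | $g_i$ | $r_i$ | $\Vert r_i\Vert^2/\Vert g_i\Vert^2$ |
|---|---|---|---|
| 0 | $(\sigma_0,\ 108\sqrt2/11,\ 0)$ | $g_0$ | $1$ |
| 1 | $(\sigma_0,\ -24\sqrt2/11,\ 0)$ | $(\sigma_0,0,0)$ | $9/11$ |
| 2 | $(\sigma_1,\ 0,\ 0)$ | $(33g_1+16g_2)/49$ | $16/49$ |
| 3 | $(\sigma_1,\ 12\sqrt2,\ 0)$ | $(\sigma_1,0,0)$ | $3/11$ |
| 4 | $(\sigma_2,\ 3/\sqrt2,\ 1/\sqrt2)$ | $(12g_4-g_3)/11$ | $6/11$ |
| 5 | $(\sigma_2,\ 0,\ -\sqrt2)$ | $(\sigma_2,\ 1/\sqrt2,\ -1/\sqrt2)$ | $2/3$ |

TABLE 1 The limiting run for $m=2$.

From $i=5$ on, the run is on the cube orbit with basis $(1,\pm1)/\sqrt2$, and the last column stays at $2/3$. Every entry of that column exceeds $1/4$.

Fix a small $\theta\neq0$ and a nonexceptional $q$ near $1$. For small $\varepsilon$, no break occurs in the first ten steps when $\beta\le1/4$, and lemma (4) applies with $i_0=6$. By (13), no break occurs later in the range of that lemma. Step 5 applies unchanged, and theorem (1) is proved in full.

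**Proof of theorem (2)** Proposition (2) gives the upper limit $1/4$ in all cases. Cases (a) and (b) follow from theorem (1) on letting $\kappa\to\infty$ and then $\gamma\to0$.

For the other cases, note that the least-norm point $r$ on the line through orthogonal vectors $g_{i-1},g_i$ satisfies

$$(21)\qquad \frac{\|r\|^2}{\|g_i\|^2}=\frac{\|g_{i-1}\|^2}{\|g_{i-1}\|^2+\|g_i\|^2}.$$

Let $\beta>1/2$. Take the classical example $Q=\mathrm{diag}(1/\kappa,1)$, $g_0=(1,1)$. Then $g_1=\zeta(1,-1)$, where $\zeta=(\kappa-1)/(\kappa+1)$. The ratio (21) is $1/(1+\zeta^2)$, which is less than $\beta$ for large $\kappa$. A break therefore occurs at every step after the first, and $f(x_i)=\zeta^{2i}f(x_0)$. This proves (c).

Let $1/4<\beta\le1/2$. Take $Q=\mathrm{diag}(\mu,q,1)$ with $\mu=1/\kappa$ and $q=2/3$. Let the entries of $g_0$ have squares $1-q$, $1-\mu$, $q-\mu$. Define

$$P(z)=\zeta\Big(1-\frac{2(z-\mu)(1-z)}{(q-\mu)(1-q)}\Big),$$

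where $\zeta=1-9\mu+O(\mu^2)$ is chosen so that $P(0)=1$. Then $P(Q)=\zeta\,\mathrm{diag}(1,-1,1)$, and $P(Q)g_0$ is orthogonal to $g_0$ and $Qg_0$. It is therefore the gradient after two conjugate gradient steps.

As $\kappa\to\infty$, the squared norms of the first three conjugate gradient residuals tend to $2$, $1/2$, $2$. The ratio (21) tends to $4/5$ at $i=1$ and to $1/5$ at $i=2$. A longer window can only lower the second ratio. Hence there is no break at $i=1$, and there is one at $i=2$.

Since $g_2$ equals $\zeta g_0$ up to signs, the pattern repeats, and $f(x_{2j})=\zeta^{2j}f(x_0)$. This gives the lower limit $1/9$, and completes the proof.

## CONCLUSIONS

Messerli's algorithm $A_1(\beta)$ needs a number of steps proportional to $\kappa$ on some quadratics, however its design parameter is fixed. Without breaks, lengthening the window to any fixed $m$ leaves even the leading constant equal to that of steepest descent. The same storage gains a factor of at least $m$ in the worst case when it is cleared periodically.

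These are worst-case statements, for fixed $m$ and large $\kappa$. The examples have widely separated eigenvalues, and we have not estimated $\kappa_0$. Theorem (1) covers $c\kappa^2$ steps and does not determine the limiting rate for a fixed matrix. The exact constant in theorem (2) remains open for $1/4<\beta\le1/2$, and for $0<\beta\le1/4$ when $m\ge3$.
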